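\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1} :\par\medskip}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}: }
\newcommand{\step}[1]{\medskip\noindent$\bullet$\hspace{2mm}STEP #1: }
\newcommand{\pf}{\smallskip\noindent{\it Proof}: }
\newcommand{\qd}{\hspace*{\fill}Q.E.D.\par\medskip}
\title{PURE RELATIVE PARAMETRIZATIONS \\ FOR TWO CLASSES OF LINEAR SYSTEMS \\ WITH VARIABLE COEFFICIENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\sect{ABSTRACT}

An $r$-pure differential module in $n$ independent variables can be embedded into a module $L$ of projective dimension at most $r$. Pommaret asked whether $L$ can also be chosen $r$-pure, and proposed to find it inside Macaulay's relative localization. We show that this construction can fail, even for constant coefficients. We then answer the question positively, in characteristic zero, for two classes of systems with variable coefficients.

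The {\it first class} consists of the systems whose coefficients depend, in an arbitrary way, on {\it at most four} of the variables. There is no restriction on $n$ or $r$. The method is to invert one operator at a time, chosen to be non-characteristic outside a small set.

The {\it second class} consists of the systems whose coefficients are {\it algebraic functions of all the variables} and for which $n-r\leq 3$. The method is to integrate along a well chosen family of curves. For algebraic coefficients, the question is thereby settled for $n\leq 5$. The general case is left open.

\sect{KEY WORDS}

\noindent Pure differential module, relative parametrization, perfect module, extension module, projective dimension, characteristic variety, localization.

\sect{1) INTRODUCTION}

Let $K$ be a field of characteristic zero with $n$ commuting derivations $\partial_1,\dots,\partial_n$, and let $D=K[d_1,\dots,d_n]$ be its ring of differential operators. A linear system with coefficients in $K$ defines a finitely generated left $D$-module $M$. We denote by $dim(M)$ the dimension of its characteristic variety $V(M)\subseteq\mathbb{A}^n_K$, and we set $cd(M)=n-dim(M)$ and $ext^j(M)=ext^j_D(M,D)$. A nonzero module is {\it $r$-pure} if all its nonzero submodules have codimension $r$.

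An embedding $M\subseteq L$ expresses the unknowns of $M$ by means of potentials subject to the equations of $L$. When $M$ is $r$-pure with $r\geq 1$, there is such an embedding with $pd(L)\leq r$ ([10], Theorem 4.1, following [5], [8]). However, this $L$ may have codimension zero ([10], Example 4.4), so that the potentials depend on arbitrary functions of $n$ variables instead of $n-r$. Let us call a finitely generated module $L$ {\it $r$-perfect} if $cd(L)\geq r$ and $pd(L)\leq r$. For $L\neq 0$ and $r\geq 1$, this means that $L$ is $r$-pure and has a free resolution with exactly $r$ operators. The problem raised at the end of section 4 of [10] is to embed an $r$-pure module into an $r$-perfect one.

Three cases follow from standard arguments, recalled in section 4: constant coefficients, $r=1$, and $n-r\leq 2$. A solution over any differential field is announced in section 5 of [10]. The construction given there (Steps 4 and 5) is written for constant coefficients, as is the later account of relative localization in [11], and Example 4.1 below shows that it does not always succeed. We know of no earlier general proof beyond the three standard cases.

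Let $s$ be the dimension of the vector space $K\partial_1+\dots+K\partial_n$ of derivations of $K$. We call it the {\it rank} of $K$. A field of functions of $x^1,\dots,x^4$ only has rank at most $4$, whatever $n$ may be. We shall see that $D=A[d_1,\dots,d_s]$, where $A$ is a commutative polynomial ring over $K$ in $n-s$ indeterminates. We denote by $ht(M)$ the codimension of the support of $M$ in $spec(A)$.

\stm{THEOREM 1.1} Let $M$ be $r$-pure with $r\geq 1$ and set $N=ext^r(M)$. Assume one of the following:

(A) $K$ has rank $s\leq 4$.

(B) $K$ is a finite extension of $k(x^1,\dots,x^n)$, where $k$ is a field of constants and $\partial_i=\partial/\partial x^i$, and $n-r\leq 3$.

(C) $K$ is arbitrary and $ht(ext^j(N))\geq r-1$ for all $j>r$.

\noindent Then $M$ can be embedded into an $r$-pure module $L$ having a free resolution with exactly $r$ operators. More precisely, there is a finite complex of $r$-perfect modules
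\[ 0\longrightarrow L=L^0\longrightarrow L^1\longrightarrow\dots\longrightarrow L^l\longrightarrow 0 \]
with cohomology $ext^{r+i}(N)$ at $L^i$, and $M\subseteq ext^r(N)=ker(L^0\rightarrow L^1)$.

\medskip
By extension of scalars, it is enough that the system be defined over a differential subfield satisfying (A) or (B). Condition (C) is empty for $r=1$, so every pure module with algebraic coefficients and $r\geq 1$ is covered when $n\leq 5$. For a field of rank $s\geq 5$ and an arbitrary $r$-pure module, we only obtain an embedding with $pd(L)\leq r$ and $cd(L)\geq max(1,r+2-s)$ (Corollary 5.3).

\stm{Example 1.2} The mechanism behind (A) is already visible for $K=\mathbb{Q}(x^1)$, $n=2$ and the module $M$ defined by $d_1y=0$. Inverting $d_2$ gives a module which is not finitely generated. If we invert $f=d_2-x^1$ instead, we get $d_1(f^{-l}y)=lf^{-l-1}y$. The whole localization is then generated by the single potential $z=f^{-1}y$, with $y=d_2z-x^1z$ and the constraint $d_{12}z-x^1d_1z-z=0$.

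\medskip
Several ingredients are borrowed. In commutative algebra, the replacement of a complex by a complex of perfect modules through Koszul complexes goes back to Foxby and to Roberts and Srinivas ([6], [13]). Inductions using generic hypersurfaces and fibrations by curves were used by Beilinson for perverse sheaves and holonomic modules ([2]). Lemma 2.2 is Bernstein's growth argument ([3], see also [12] for non-holonomic modules). The local computations in Propositions 2.4 and 5.2 adapt Kashiwara's arguments on non-characteristic restriction and on modules supported by a subvariety ([8]).

Sections 2 and 3 contain the tools. Section 4 explains, by two counterexamples, why the commutative methods are not sufficient. Section 5 proves cases (A) and (C), and section 6 proves case (B).

\sect{2) TOOLS FROM SYSTEM THEORY}

Modules are finitely generated unless they arise by localization or restriction of scalars. We set $cd(0)=ht(0)=\infty$. A module has $dim(M)\leq 0$ if and only if it is finite dimensional over $K$, and we then call it {\it $K$-finite}.

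\stm{LEMMA 2.1} After renumbering the variables, $D=A[d_1,\dots,d_s]$, where $A=K[\xi_1,\dots,\xi_\nu]$, $\nu=n-s$, the $\xi_j$ are central, and $\partial_1,\dots,\partial_s$ are linearly independent over $K$.

\pf Take $\partial_1,\dots,\partial_s$ as a basis and write $\partial_{s+j}=\sum_i a_{ji}\partial_i$. The relations $[\partial_l,\partial_{s+j}]=0$ show that the $a_{ji}$ are constants. Hence $\xi_j=d_{s+j}-\sum_i a_{ji}d_i$ is central. \qd

The $\partial_i$ act on $A$ through the coefficients. We turn right modules into left modules by the anti-automorphism fixing $A$ and sending $d_i$ to $-d_i$ for $i\leq s$. Every multiplicative subset of $A$ is an Ore set in $D$, and localization commutes with the $ext^j$.

Besides the usual filtration, we shall filter $D$ by the order in $d_1,\dots,d_s$ only. The graded ring is then $A[\chi_1,\dots,\chi_s]$. The support of $gr(M)$, for a good filtration, is a closed set $W(M)\subseteq spec(A)\times\mathbb{A}^s$ which is conic in $\chi$. It equals $V(M)$ when $s=n$.

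The ring $D$ is noetherian of finite global dimension, and its finitely generated projective modules are stably free ([9]). We shall use the following standard facts ([4], Chapter 2; [5], Appendices III and IV; see also [10], section 3).

\smallskip
(F1) $cd(M)$ is the least $j$ such that $ext^j(M)\neq 0$. It is also the codimension of $W(M)$.

(F2) $W(M')\subseteq W(M)$ if $M'$ is a subquotient of $M$ or of some $ext^j(M)$. Moreover $cd(ext^j(M))\geq j$.

(F3) If $cd(M)\geq r$, then $ext^r(M)$ is zero or $r$-pure. If $M$ is $r$-pure, the canonical map $M\rightarrow ext^r(ext^r(M))$ is injective.

\smallskip
The support $supp(M)\subseteq spec(A)$ is the intersection of $W(M)$ with the zero section. It is therefore closed, and
\begin{equation} ht(M)\geq cd(M)-s. \end{equation}

\stm{LEMMA 2.2} If $f\in A$, every finitely generated submodule $G$ of $M[1/f]$ satisfies $dim(G)\leq dim(M)$.

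\pf Let $(M_q)$ be a good filtration for the usual order and let $e$ be the degree of $f$. The images $F_q$ of $f^{-q}M_{q(e+1)}$ form an exhaustive increasing filtration of $M[1/f]$. We have $\xi_jF_q\subseteq F_{q+1}$. We also have $d_iF_q\subseteq F_{q+1}$, because $d_i(f^{-q}u)=f^{-q-1}(fd_iu-q(\partial_if)u)$. As $dim_K(F_q)=O(q^{dim(M)})$, the same bound holds for the Hilbert function of $G$. \qd

For $f\in A$ we write $\partial f=(\partial_1f,\dots,\partial_sf)$.

\stm{LEMMA 2.3} Let $cd(M)\geq r$ and let $Z\subset spec(A)$ be closed. There is an $f\in A$ which vanishes on $Z$, does not vanish identically on any component of $supp(M)$ not contained in $Z$, and is such that the closure $Z_f$ of
\[ \{\,b\notin Z \mid f(b)=0,\ (b,\partial f(b))\in W(M)\,\} \]
has codimension $>r$ in $spec(A)$.

\pf Let $g_1,\dots,g_l$ generate the ideal of $Z$. Let $E$ be the affine space over $K$ with coordinates $c_a,c_{ai}$ for $a\leq l$ and $i\leq s$. For every $b\notin Z$, the linear map
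\[ c\longmapsto\Big(\sum_a c_ag_a(b),\ \big(\sum_a c_{ai}g_a(b)+c_a(\partial_ig_a)(b)\big)_{i\leq s}\Big)\in\mathbb{A}^{1+s} \]
is surjective. The pairs $(b,c)$ sent into $\{0\}\times W(M)$ thus form a set of dimension at most $(n-r)+dim(E)-(s+1)$. For $c$ in a dense open subset of $E$, its fibre over $c$ has dimension at most $\nu-r-1$. The condition on the components of $supp(M)$ also holds for $\sum c_ag_a$ on a dense open subset of $E$.

It remains to find in these open sets a point with $c_a\in K$ and $c_{ai}=\partial_ic_a$, and to take $f=\sum c_ag_a$. Such points form a $\mathbb{Q}$-subspace of $E(K)$. This subspace spans $E(K)$ over $K$, because $1,\partial_1,\dots,\partial_s$ are linearly independent maps from $K$ to $K$. It is therefore Zariski dense. \qd

\stm{PROPOSITION 2.4} In the situation of Lemma 2.3, suppose that $ext^j(M)$ is supported in $Z$ for all $j>r$. Then there is a finitely generated submodule $G_0\subseteq M[1/f]$, containing the image of $M$, with the following properties {\it outside} $Z\cup Z_f$: the map $M\rightarrow G_0$ is injective, $G_0=M[1/f]$, and the cokernel $Q$ of $M\rightarrow G_0$ satisfies $ext^j(Q)=0$ for $j\neq r$.

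\pf By quasi-compactness it suffices to work on a principal open neighbourhood $U$ of a point $b\notin Z\cup Z_f$, with $U\cap Z=\emptyset$. We must show that $M_U[1/f]$ is finitely generated, contains $M_U$, and has the required quotient. This is clear if $f(b)\neq 0$ or $b\notin supp(M)$.

Otherwise $(b,0)\in W(M)$ and $(b,\partial f(b))\notin W(M)$. Renumbering and shrinking $U$, we may assume that $\partial_1f$ is invertible on $U$ and that the graph of $\partial f$ over $U$ does not meet $W(M)$. Set
\[ \delta=(\partial_1f)^{-1}d_1,\qquad \delta_i=d_i-(\partial_if)\delta\quad(2\leq i\leq s). \]
The $\delta_i$ form a basis of the vector fields killing $f$, and these are closed under the bracket. They generate over $A_U$ a noetherian ring $B$ in which $f$ is central, while $[\delta,f]=1$.

The symbols of the $\delta_i$ vanish simultaneously only on the line spanned by $\partial f$, which meets $W(M)$ at most in $0$. The quotient of $gr(M_U)$ by these symbols is thus finitely generated over $A_U$. It follows that $M_U$ is finitely generated over $B$. By (F2), so is $ext^r(M)_U$.

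A $D_U$-module which is finitely generated over $B$ has no nonzero subquotient supported in $\{f=0\}$. Indeed, such a subquotient is killed by a single power $f^l$, hence by $[\delta,f^l]=lf^{l-1}$, and finally by $1$. In particular $M_U\subseteq M_U[1/f]$. The identity
\[ lf^{-l-1}u=f^{-l}\delta u-\delta(f^{-l}u) \]
shows that $M_U[1/f]$ is generated over $D_U$ by $f^{-1}M_U$, which is finitely generated over $B$.

We have $pd(M_U)\leq r$ by hypothesis. As $D_U[1/f]$ is flat over $D_U$, the module $M_U[1/f]$ has flat dimension at most $r$ over $D_U$. Being finitely generated, it has projective dimension at most $r$. The long exact sequence now gives $ext^j(Q)_U=0$ for $j>r+1$, and shows that $ext^{r+1}(Q)_U$ is a quotient of $ext^r(M)_U$. This quotient is supported in $\{f=0\}$, so it vanishes. Finally, $ext^j(Q)=0$ for $j<r$ by Lemma 2.2 and (F1). \qd

\sect{3) TOOLS FROM MODULE THEORY}

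We fix $r\geq 0$ and work in the derived category of $D$-modules. Unless otherwise stated, a {\it complex} is bounded and has finitely generated cohomology. It is then isomorphic to a bounded complex of finitely generated projective modules. We set
\[ X^\vee=Rhom_D(X,D)[r], \]
so that $X^{\vee\vee}=X$ and $H^i(M^\vee)=ext^{r+i}(M)$. The following elementary remarks will be used repeatedly.

\smallskip
(R1) A module $L$ is $r$-perfect if and only if $L^\vee$ is a module, and $L^\vee$ is then $r$-perfect. By (F3), $L$ is zero or $r$-pure. The dual of a complex of $r$-perfect modules is computed term by term. Extensions of $r$-perfect modules, and kernels of epimorphisms between them, are $r$-perfect.

(R2) If the cohomology of $X$ has codimension $\geq r$ and lies in degrees $\leq 0$, then that of $X^\vee$ lies in degrees $\geq 0$.

(R3) A morphism from a complex with terms in degrees $\leq p$ to a complex with terms in degrees $\geq p$ amounts to a map between their $H^p$. It is therefore a chain map.

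\stm{LEMMA 3.1} Let $cd(M)\geq r$ and $N=ext^r(M)$. Then $cd(ext^{r+i}(N))\geq r+i+2$ for $i\geq 1$, and the cokernel of $M\rightarrow ext^r(N)$ has codimension $\geq r+2$.

\pf There is a triangle $N\rightarrow M^\vee\rightarrow J$ where $J$ has its cohomology in degrees $\geq 1$. The dual triangle $J^\vee\rightarrow M\rightarrow N^\vee$ identifies the modules in question with $H^{i+1}(J^\vee)$, for $i\geq 1$ and $i=0$ respectively. Now $H^{i+1}(J^\vee)$ is filtered by subquotients of the $ext^{r+i+1+l}(H^l(J))$ with $l\geq 1$, and (F2) applies. \qd

\stm{LEMMA 3.2} Let $M$ be $r$-pure with $r\geq 1$. If $N=ext^r(M)$ is isomorphic to a complex $E$ of $r$-perfect modules, the conclusion of Theorem 1.1 holds.

\pf As $E$ is exact in positive degrees, (R1) and a descending induction show that $ker(E^0\rightarrow E^1)$ is $r$-perfect. Hence $N$ has a finite resolution by $r$-perfect modules. Its dual is the required complex, and $M\subseteq ext^r(N)$ by (F3). The $r$-th syzygy of $L^0$ is stably free, so $L^0$ has a free resolution of length $r$. \qd

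\stm{DEFINITION 3.3} For $0\leq h\leq r-1$, let ${\cal C}_h$ be the class of complexes $X$ such that:

a) $cd(H^i(X))\geq r$ and $ht(H^i(X))\geq h$ for all $i$;

b) $ht(H^i(X))\geq r-1$ and $ht(H^i(X^\vee))\geq r-1$ for all $i\neq 0$.

\noindent This class is stable under duality by (F2). An {\it $h$-complex} is a bounded complex whose terms are $r$-perfect modules with $ht\geq h$.

\stm{PROPOSITION 3.4} Suppose that every $X\in{\cal C}_h$ receives a morphism $C\rightarrow X$ from an $h$-complex with terms in degrees $\geq 1$, whose cone has no cohomology in degrees $\geq 1$. Then every $X\in{\cal C}_h$ is isomorphic to an $h$-complex.

\pf Let $C\rightarrow X\rightarrow X_1$ be such a triangle. We have $H^i(X_1)=H^i(X)$ for $i<0$. As $C^\vee$ lies in degrees $\leq -1$, we have $H^i(X_1^\vee)=H^i(X^\vee)$ for $i>0$. By (R2), $H^i(X_1^\vee)=0$ for $i<0$. Thus $X_1\in{\cal C}_h$.

We apply the hypothesis again, now to $X_1^\vee$, and get a triangle $C'\rightarrow X_1^\vee\rightarrow X_2$. Its dual is
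\[ C'^\vee[-1]\longrightarrow X_2^\vee\longrightarrow X_1\longrightarrow C'^\vee. \]
It shows that $X_2^\vee$, like $X_2$, has its cohomology in degrees $\leq 0$. By (R2) both are modules. Hence $L=X_2^\vee$ is $r$-perfect, with $ht(L)\geq h$.

By (R3), $C'^\vee[-1]\rightarrow L$ is a chain map, so $X_1$ is isomorphic to an $h$-complex with terms in degrees $\leq 0$. By (R3) again, $X_1\rightarrow C[1]$ is then a chain map. Its cone $X[1]$ is an $h$-complex. \qd

\sect{4) MOTIVATION}

By (F3), $M$ embeds into an $r$-perfect module as soon as $N=ext^r(M)$ is a quotient of one. For constant coefficients, $N$ is a quotient of a sum of copies of $D/(f_1,\dots,f_r)$, where the $f_j$ form a regular sequence in its annihilator. For $r=1$, it is a quotient of a sum of modules $D/DP$. For $n-r\leq 2$, it is itself $r$-perfect by Lemma 3.1. These are the three standard cases.

The potentials in Step 5 of [10] are obtained differently. They are fractions of elements of $M$, so a pure module $L$ produced in that way lies in the relative localization $k(\chi_1,\dots,\chi_{n-r})\otimes M$. Such an $L$ need not exist.

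\stm{EXAMPLE 4.1} Let $k$ be generated over $\mathbb{Q}$ by the $16$ indeterminate coefficients of a plane cubic $C$ and a plane conic $Q$. Let $M$ be the homogeneous coordinate ring of
\[ S=C\times Q\subset\mathbb{P}^2\times\mathbb{P}^2\subset\mathbb{P}^8. \]
It is the normal domain $\bigoplus_jH^0(S,{\cal O}(j,j))$, and it is a $6$-pure module over $k[d_1,\dots,d_9]$. Its relative localization is its field of fractions. We claim that this field contains no nonzero $6$-perfect module $L$.

The surface $S$ is the generic fibre over $\mathbb{A}^{16}_{\mathbb{Q}}$ of a variety which is a vector bundle over $\mathbb{P}^2\times\mathbb{P}^2$. Hence $Pic(S)$ is generated by ${\cal O}(1,0)$ and ${\cal O}(0,1)$. Now $L$ would be a maximal Cohen-Macaulay module of rank one over the ring $M$, hence reflexive. It would thus be isomorphic to $\bigoplus_jH^0(S,{\cal O}(j,j+c))$ for some integer $c$. Its second local cohomology module at the vertex would contain
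\[ H^1(S,{\cal O}(0,c))\simeq H^1(Q,{\cal O}(c))\oplus H^0(Q,{\cal O}(c)). \]
This space is nonzero because the Euler characteristic of ${\cal O}_Q(c)$ is $2c+1$. So $L$ cannot have depth $3$.

Rings without maximal Cohen-Macaulay modules of rank one are well known. Anghel has even found graded domains with no graded ones of any rank ([1]).

\medskip
With variable coefficients, the argument by regular sequences is no longer available. Over a polynomial ring, it shows that {\it every} complex with cohomology of codimension $\geq r$ is isomorphic to a complex of $r$-perfect modules. This statement is false for $D$.

\stm{EXAMPLE 4.2} Let $n=r=2$ and $K=\mathbb{Q}\langle a\rangle$, where $a$ is a differential indeterminate. The $2$-perfect modules are the $K$-finite ones. The class of $a$ in $ext^2_D(K,K)=K/(\partial_1K+\partial_2K)$ defines a complex $X$ with $H^0(X)=H^1(X)=K$.

Suppose that $X$ is isomorphic to a complex of $K$-finite modules. After truncation, the class of $a$ is represented by an exact sequence $0\rightarrow K\rightarrow E^0\rightarrow E^1\rightarrow K\rightarrow 0$ of such modules. It therefore vanishes in $ext^2_D(K,E^0)$. If $e\in E^0$ is the image of $1$, we get $ae=d_1b_1+d_2b_2$ with $b_i\in E^0$. Thus $a=\partial_1b_1+\partial_2b_2$ in the differential field $K'$ of fractions of $Sym_K(E^0)/(e-1)$.

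The $K'[d]$-module $\Omega_{K'/\mathbb{Q}}$ of K\"ahler differentials is an extension of the $K'$-finite module $\Omega_{K'/K}$ by the free module generated by the differential of $a$. This extension splits by (F1). Applying a retraction, we obtain $1=d_1P_1+d_2P_2$ in $K'[d]$, which is impossible.

\stm{PROBLEM} Which complexes of differential modules can be replaced by complexes of $r$-perfect modules?

\sect{5) NON-CHARACTERISTIC LOCALIZATIONS}

The following sufficient condition holds over any differential field of characteristic zero.

\stm{THEOREM 5.1} Let $r\geq 1$ and let $X$ be a complex with cohomology of codimension $\geq r$. If $H^i(X)$ and $H^i(X^\vee)$ have $ht\geq r-1$ for all $i\neq 0$, then $X$ is isomorphic to a bounded complex of $r$-perfect modules.

\medskip
In Example 4.2 the nonzero cohomology modules have $ht=0=r-2$, so the bound $r-1$ cannot be lowered in general. We shall prove by descending induction on $h$ that every $X\in{\cal C}_h$ is isomorphic to an $h$-complex. The theorem is the case $h=0$.

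\step{1} We first find a substitute for a regular sequence of length $r$. It consists of $r-1$ elements of $A$ and one endomorphism.

\stm{PROPOSITION 5.2} If $X\in{\cal C}_{r-1}$, every morphism $D\rightarrow X$ factors through an $r$-perfect module with $ht\geq r-1$.

\pf Set $h=r-1$. We may assume $X\neq 0$, so that $h\leq\nu$.

a) {\it The first $h$ equations.} We use Noether normalization after a linear change of the $\xi_j$ over $\mathbb{Q}$, and set $A'=K[\xi_{h+1},\dots,\xi_\nu]$. There are monic polynomials $f_j\in A'[\xi_j]$, for $j\leq h$, which vanish on the support of the cohomology of $X$. Hence, in the derived category of $A$,
\[ H^0(X)=\varinjlim_l\ hom_A(A/(f_1^l,\dots,f_h^l),X). \]
After replacing the $f_j$ by powers, our morphism factors through some $\phi:C\rightarrow X$, where $C=D\otimes_AA/(f_1,\dots,f_h)$. The Koszul complex shows that $C$ is $h$-perfect, and $ht(C)=h$.

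It is enough to find an {\it injective} endomorphism $\beta$ of $C$ with $\phi\beta=0$. Then $\phi$ factors through $coker(\beta)$. This module has projective dimension at most $h+1$, and codimension at least $h+1$ by additivity of multiplicities.

b) {\it Passage to the generic point.} Let $K'$ be the field of fractions of $A'$, and let a prime denote the corresponding localization. The module $C$ has no $A'$-torsion, because its order filtration has $A'$-free quotients. The groups $hom_D(C,C)$ and $hom_D(C,X)$ are of the form $hom_A(A/(f),\bullet)$, so they commute with this localization. We may thus construct $\beta$ on $C'$, and then clear denominators by composing with right multiplication by a nonzero element of $A'$.

The ring $D'=K'[d_1,\dots,d_s][\xi_1,\dots,\xi_h]$ is a ring of differential operators in $s+h$ variables over $K'$. By (F1), the cohomology of $X'$ has dimension at most $s+h-r=s-1$ over it.

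The artinian ring $K'[\xi_1,\dots,\xi_h]/(f)$ is a product of local rings. Each factor contains its residue field $\kappa$, which is a finite separable extension of $K'$. Let $a_j\in\kappa$ be the residue of $\xi_j$, let $e_j$ be its multiplicity as a root of $f_j$, and set $\eta_j=\xi_j-a_j$. The factor is then $\kappa[\eta]/(\eta_1^{e_1},\dots,\eta_h^{e_h})$. Accordingly, $C'$ is a direct sum of modules
\[ C_\kappa=D_\kappa/\sum_jD_\kappa\eta_j^{e_j},\qquad D_\kappa=\kappa[d_1,\dots,d_s][\xi_1,\dots,\xi_h], \]
which we may treat separately. By adjunction,
\[ hom_{D'}(C_\kappa,X')=hom_{D_\kappa}(C_\kappa,Y),\qquad Y=hom_{K'}(\kappa,X')\simeq\kappa\otimes_{K'}X', \]
the last isomorphism being given by the trace. The cohomology of $Y$ has dimension $<s$ as well.

c) {\it A ring of endomorphisms.} The vector fields $v\in\sum_{i\leq s}\kappa d_i$ which kill all the $a_j$ are closed under the bracket. They generate over $\kappa$ a noetherian domain $B$, and thus an Ore domain, which commutes with every $\eta_j$. So $B$ acts on $C_\kappa$ by right multiplication. As $C_\kappa=\bigoplus_{\mu_j<e_j}\kappa[d]\eta^\mu$ and $\kappa[d]=\kappa[d_1,\dots,d_s]$ is a domain, every nonzero element of $B$ acts injectively. It remains to prove that $hom_{D_\kappa}(C_\kappa,Y)$ is a torsion $B$-module.

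Let $\rho$ be the rank of the matrix $(\partial_ia_j)$. After renumbering the $a_j$, there are vector fields $\delta_1,\dots,\delta_\rho$ such that $(\delta_i(a_j))_{i,j\leq\rho}$ is the identity matrix. Looking at symbols, we get
\[ D_\kappa/\sum_jD_\kappa\eta_j\simeq\kappa[d]=\bigoplus_\mu\delta_1^{\mu_1}\cdots\delta_\rho^{\mu_\rho}B. \]
This module has dimension $s$. For $j\leq\rho$, the element $\eta_j$ acts on it by $\delta^\mu b\mapsto\mu_j\delta^{\mu-1_j}b$. Every nonzero submodule therefore contains a nonzero element of $B$.

Let $H$ be a cohomology module of $Y$. If $u\in H$ is killed by all the $\eta_j$, then $D_\kappa u$ is a proper quotient of the above module, since $dim(H)<s$. Thus $u$ is $B$-torsion. Let $H_l$ be the set of elements of $H$ killed by $(\eta)^l$. The monomials of degree $l$ in $\eta$ embed $H_{l+1}/H_l$ into a finite sum of copies of $H_1$, and they are $B$-linear. Hence $H_\infty=\bigcup_lH_l$ is $B$-torsion.

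d) {\it Conclusion.} The $B$-module $hom_{D_\kappa}(C_\kappa,Y)$ is computed by the Koszul complex of the $\eta_j^{e_j}$ with coefficients in $Y$. It has a finite filtration by subquotients of the Koszul cohomology of the various $H$. As the $f_j$ act locally nilpotently on $H$, this $\kappa[\xi_1,\dots,\xi_h]$-module is the direct sum of its primary components. Only the component $H_\infty$ contributes to the Koszul cohomology, which is therefore $B$-torsion. \qd

\step{2} We treat $h=r-1$ by checking the hypothesis of Proposition 3.4. Condition b) of Definition 3.3 now follows from condition a), so ${\cal C}_{r-1}$ is stable under shifts and cones.

Suppose that $X\in{\cal C}_{r-1}$ has its cohomology in degrees $\leq p$. We construct $C$ with terms in degrees $1,\dots,p$ by induction on $p$, taking $C=0$ if $p\leq 0$. Proposition 5.2, applied to generators of $H^p(X)$, gives an $r$-perfect module $P$ with $ht(P)\geq r-1$ and a morphism $P[-p]\rightarrow X$ which is surjective on $H^p$. Its cone $\bar X$ has its cohomology in degrees $\leq p-1$. By induction there is a suitable triangle $\bar C\rightarrow\bar X\rightarrow X_1$.

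Define $C$ by the triangle $C\rightarrow X\rightarrow X_1$. The octahedral axiom gives a triangle
\[ P[-p]\longrightarrow C\longrightarrow\bar C\longrightarrow P[1-p]. \]
The last arrow is a chain map by (R3). So $C$ is an $(r-1)$-complex with terms in degrees $1,\dots,p$, as required.

\step{3} Let $h\leq r-2$ and assume the result for ${\cal C}_{h+1}$. Let $X\in{\cal C}_h$ and $M=H^0(X)$. Let $Z$ be the union of the supports of $H^i(X)$ and $H^i(X^\vee)$ for $i\neq 0$. It has codimension $\geq r-1$. Outside $Z$ we have $X\simeq M$, so $ext^j(M)$ is supported in $Z$ for $j>r$. We take $f$, $Z_f$ and $G_0$ from Lemma 2.3 and Proposition 2.4.

As $f$ vanishes on $Z$, we have $X[1/f]\simeq M[1/f]$. Since $hom_D(X,\bullet)$ commutes with filtered unions of modules, the morphism $X\rightarrow M[1/f]$ factors through a finitely generated submodule $G\supseteq G_0$. We form the triangle
\begin{equation} F\longrightarrow X\longrightarrow G\longrightarrow F[1] \end{equation}
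and claim that $F[1]\in{\cal C}_{h+1}$.

The cohomology of $F$ has codimension $\geq r$ by Lemma 2.2. As $F[1/f]=0$, it is supported in $Z\cup(supp(M)\cap\{f=0\})$, which has codimension $\geq h+1$ by the choice of $f$. Outside $Z\cup Z_f$, a set of codimension $\geq r-1$, the complex $F[1]$ is isomorphic to the module $Q$ of Proposition 2.4. There, both $F[1]$ and its dual are concentrated in degree $0$. This proves the claim.

By induction, $F$ is isomorphic to an $(h+1)$-complex $E$. Let $C$ be the subcomplex $E^1\rightarrow E^2\rightarrow\cdots$. Each of the morphisms $C\rightarrow F\rightarrow X$ is surjective on $H^1$ and bijective on $H^i$ for $i\geq 2$. The cone of $C\rightarrow X$ thus has no cohomology in degrees $\geq 1$. Proposition 3.4 completes the induction, and Theorem 5.1 is proved. \qd

\step{4} We deduce cases (C) and (A) of Theorem 1.1. Under (C), Theorem 5.1 applies to $X=N$, and Lemma 3.2 gives the result. In general, Lemma 3.1 and inequality (1) give
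\begin{equation} ht(ext^j(N))\geq r+3-s\qquad\mbox{for all } j>r. \end{equation}
Hence (A) implies (C). \qd

For larger rank, the same method still strengthens Theorem 4.1 of [10].

\stm{COROLLARY 5.3} Let $K$ have rank $s\geq 5$. Every $r$-pure module $M$ with $r\geq 1$ embeds into a module $L$ with $pd(L)\leq r$ and $cd(L)\geq r'=max(1,r+2-s)$.

\pf Let $N=ext^r(M)$ and $X=N^\vee$. If $r'=1$, set $F=X$. Otherwise, by (3) and prime avoidance, choose $f$ vanishing on the supports of the $H^i(X)$ for $i\geq 1$, but on no component of $supp(H^0(X))$ of codimension $r-s$. Then define $F$ as in (2), with $G$ containing the image of $H^0(X)$.

In both cases the cohomology of $F$ has $cd\geq r'$ and $ht\geq r'-1$. By Theorem 5.1 with $r'$ in place of $r$, the complex $F$ is isomorphic to a complex $E$ of $r'$-perfect modules. Let $C$ be its part in degrees $\geq 1$. The cone $L$ of $C\rightarrow X$ is a module of codimension $\geq r'$ containing $H^0(X)\supseteq M$. Both $Rhom_D(X,D)=N[-r]$ and $Rhom_D(C[1],D)$ have their cohomology in degrees $\leq r$, so $pd(L)\leq r$. \qd

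\sect{6) ALGEBRAIC COEFFICIENTS}

In case (B) we have $A=K$, and there is nothing to localize. We shall remove the variables one by one instead. Until the final step, $K=k(x^1,\dots,x^n)$.

\step{1} We choose the curves along which to integrate.

\stm{LEMMA 6.1} Let $n\geq 2$ and $cd(N)\geq 1$. After a birational change of coordinates, every module with characteristic variety contained in $V(N)\cap\{\chi_1=0\}$ is $K$-finite.

\pf Write $x=(x^1,x')$ and $\chi=(\chi_1,\chi')$. Let $p(x;\chi)$ be a nonzero polynomial, homogeneous in $\chi$, which vanishes on $V(N)$. After an affine change of coordinates, $p(0,0;0,\chi')$ is a nonzero form. Choose distinct elements $t_1=0,t_2,\dots,t_{n-1}$ of $k$ for which the forms $p(t_i,0;0,\chi')$ are nonzero. For general $\Gamma_i\in GL_{n-1}(k)$, the $n-1$ forms $p(t_i,0;0,\Gamma_i\eta')$ have no common zero in $\mathbb{P}^{n-2}(\bar k)$.

Let $\Gamma(t)$ be a polynomial matrix with $\Gamma(t_i)=\Gamma_i$. We take as new coordinates $y^1=x^1$ and $y'=\Gamma(x^1)^Tx'$. The dual coordinates $\eta$ satisfy
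\[ \chi'=\Gamma(y^1)\eta',\qquad \chi_1=\eta_1+x'\cdot\dot\Gamma(y^1)\eta'. \]
Let $q(y;\eta')$ be the restriction of $p$ to $\eta_1=0$. Its coefficients are regular at $y=0$, and $q(t,0;\eta')=p(t,0;0,\Gamma(t)\eta')$. For every $\eta'\neq 0$, this polynomial in $t$ is nonzero. The forms $(\partial/\partial y^1)^jq$, for $j\geq 0$, thus have no nontrivial common zero at $y=0$. By Nakayama's lemma, the ideal they generate in $K[\eta']$ contains all the forms of large degree.

By Gabber's theorem ([7]), the radical ideal of a characteristic variety is closed under the Poisson bracket. If it contains $\eta_1$ and $p$, it contains $q$ and all the $(\partial/\partial y^1)^jq$. The variety is then contained in $\{\eta=0\}$. \qd

\step{2} We bound the size of an integral. Set $K_0=k(x^2,\dots,x^n)$ and $D_0=K_0[d_2,\dots,d_n]$. The next lemma is a form of the elimination argument of Bernstein and Zeilberger ([3], [15]). The removal of the factor $d_1^a$ is the differential version of a device of Wegschaider ([14]).

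\stm{LEMMA 6.2} Let $n\geq 4$ and let $H$ be a pure $D$-module of dimension $3$. Every finitely generated $D_0$-submodule of $H/d_1H$ has dimension at most $3$.

\pf Set $r=n-3$ and let ${\cal W}=k[x][d]$ be the Weyl algebra. Choose a finitely generated ${\cal W}$-submodule $H_1\subseteq H$ spanning $H$ over $K$. The module $H_2=ext^r_{\cal W}(ext^r_{\cal W}(H_1,{\cal W}),{\cal W})$ has growth of degree at most $2n-r=n+3$ for the Bernstein filtration ([4], Chapter 2). By (F3), $H\subseteq K\otimes_{k[x]}H_2$. Any $u\in H$ thus lies in the image of $H_2[1/g]$ for some polynomial $g$. The filtration used in Lemma 2.2 shows that ${\cal W}u$ also has growth of degree at most $n+3$.

Let $I\subseteq\{2,\dots,n\}$ have four elements. The subalgebra generated by $x^2,\dots,x^n$, $d_1$ and the $d_i$ with $i\in I$ has growth of degree $n+4$. It therefore contains a nonzero operator killing $u$. As $d_1$ is central in this subalgebra, we may write this operator as $d_1^a(P+d_1P')$ with $0\neq P\in K_0[d_i,\,i\in I]$. For any $w\in H$ we have $(x^1)^ad_1^aw\equiv(-1)^aa!\,w$ modulo $d_1H$. Taking $w=(P+d_1P')u$, we get $Pu\in d_1H$.

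For a monomial order compatible with the degree, the initial ideal of the annihilator of the class of $u$ thus contains a monomial in any four given variables. The cyclic module generated by this class has dimension at most $3$. \qd

\step{3} We carry out the induction on the number of variables.

\stm{THEOREM 6.3} Let $K=k(x^1,\dots,x^n)$ and $r=n-3\geq 0$. Suppose that $cd(N)\geq r$, that $ext^{r+1}(N)$ is $K$-finite and that $ext^j(N)=0$ for $j>r+1$. Then $N$ is a quotient of an $r$-perfect module.

\pf For $n=3$ we take a free module. Let $n\geq 4$ and choose the coordinates as in Lemma 6.1. Set $X=N^\vee$, $M=H^0(X)$ and $T=H^1(X)$. We may assume $T\neq 0$.

It suffices to find an $r$-perfect module $C$ and a morphism $C\rightarrow X[1]$ inducing a surjection $C\rightarrow T$. Indeed, the cone $L$ of $C[-1]\rightarrow X$ is then a module. The triangle $C^\vee\rightarrow L^\vee\rightarrow N$ shows that $L^\vee$ is a module which surjects onto $N$, and it is $r$-perfect by (R1).

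a) {\it A pair of adjoint functors.} For a $D_0$-module $P$, set $\Phi(P)=T\otimes_{K_0}P$. Here $d_1$ acts on $T$ only, while $d_2,\dots,d_n$ act by the Leibniz rule. The functor $\Phi$ is exact. The filtration $T\otimes P_q$ shows that $\Phi$ preserves the dimension and that $V(\Phi(P))\subseteq\{\chi_1=0\}$.

We have $\Phi(P)=T\otimes_K((D/Dd_1)\otimes_{D_0}P)$, and $T\otimes_K\bullet$ has the exact right adjoint $hom_K(T,\bullet)$. Hence $T\otimes_KD$ is projective and $pd(\Phi(D_0))\leq 1$. It follows that $\Phi$ takes $(r-1)$-perfect modules to $r$-perfect modules. It also follows that $\Phi$ has the derived right adjoint
\[ \Psi(\bullet)=\big[\,hom_K(T,\bullet)\stackrel{d_1}{\longrightarrow}hom_K(T,\bullet)\,\big], \]
with its two terms in degrees $0$ and $1$. We set $Y=\Psi(X)$. Its cohomology need not be finitely generated.

b) {\it Vanishing.} An element of $H^0(Y)$ is a morphism $\Phi(D_0)\rightarrow M$. Its image is $K$-finite by (F2) and Lemma 6.1. As $M$ is zero or pure of dimension $3$, we get $H^0(Y)=0$.

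Let $e\in\{1,2\}$ and let $P$ be a $D_0$-module with $dim(P)\leq e$. By adjunction and duality,
\[ hom_{D_0}(P,Y[3-e])=hom_D(N,\Phi(P)^\vee[3-e])=hom_D(N,ext^{n-e}(\Phi(P))). \]
The second equality holds because $ext^j(\Phi(P))=0$ for $j<n-e$. The image of a morphism in the last group is $K$-finite by Lemma 6.1, while $ext^{n-e}(\Phi(P))$ is zero or pure of dimension $e>0$. Therefore
\begin{equation} hom_{D_0}(P,Y[3-e])=0\qquad\mbox{if } dim(P)\leq e,\quad e=1,2. \end{equation}

c) {\it A pure module in $n-1$ variables.} Set $H=hom_K(T,M)$. It is zero or pure of dimension $3$, because a nonzero submodule $H'$ of smaller dimension would give a nonzero morphism $T\otimes_KH'\rightarrow M$. The triangle $M\rightarrow X\rightarrow T[-1]$ gives an exact sequence
\[ 0\longrightarrow H/d_1H\longrightarrow H^1(Y)\longrightarrow hom_{K[d_1]}(T,T)\longrightarrow 0. \]
Choose $\epsilon\in H^1(Y)$ over the identity of $T$ and set $E=D_0\epsilon$. The identity is killed by $d_2,\dots,d_n$, so Lemma 6.2 gives $dim(E)\leq 3$.

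As $H^0(Y)=0$, morphisms from a module to $Y[1]$ are the same as morphisms to $H^1(Y)$. By (4) with $e=2$, the module $E$ is thus pure of dimension $3$, that is, $(r-1)$-pure over $D_0$. It embeds into $E'=ext^{r-1}(ext^{r-1}(E))$, and $dim(E'/E)\leq 1$ by Lemma 3.1. By (4) with $e=1$, the morphism $E\rightarrow Y[1]$ extends to $E'$.

d) {\it Conclusion.} By Lemma 3.1, $E'$ satisfies the hypotheses of the theorem over $D_0$. By induction, it is a quotient of an $(r-1)$-perfect module $C_0$. The composite $C_0\rightarrow E'\rightarrow Y[1]$ corresponds to a morphism from the $r$-perfect module $C=\Phi(C_0)$ to $X[1]$.

The induced map $T\otimes_{K_0}C_0\rightarrow T$ sends $t\otimes c$ to $\bar c(t)$, where $\bar c$ is the image of $c$ in $hom_{K[d_1]}(T,T)$. The identity is one of the $\bar c$, so this map is surjective. \qd

\step{4} We deduce case (B) of Theorem 1.1. If $n-r\leq 2$, the module $N$ is $r$-perfect. If $n-r=3$, Lemma 3.1 shows that $ext^{r+1}(N)$ is $K$-finite and that the higher $ext^j(N)$ vanish.

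Let $D_1=k(x)[d]\subseteq D$. The trace of $K$ over $k(x)$ gives $hom_{D_1}(D,D_1)\simeq D$, and thus $ext^j_{D_1}(N,D_1)\simeq ext^j_D(N,D)$. By Theorem 6.3, $N$ is a quotient of an $r$-perfect $D_1$-module $P$. It is then a quotient of the $r$-perfect $D$-module $D\otimes_{D_1}P$. The kernel is $r$-perfect too, because $pd(N)\leq r+1$. Lemma 3.2 completes the proof. \qd

\sect{7) CONCLUSION}

The potentials of a pure relative parametrization cannot always be found in Macaulay's localization. In characteristic zero, they nevertheless exist in every codimension when the coefficients involve at most four variables, and in dimension $n-r\leq 3$ when the coefficients are algebraic functions.

We have not decided whether they exist in general. Example 4.2 limits Theorem 5.1, but it is not a counterexample to the embedding problem. The first cases left open are $n=s=5$, $r=2$ for an arbitrary differential field, and $n=6$, $r=2$ for rational coefficients.

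\sect{8) BIBLIOGRAPHY}

\noindent [1] C. ANGHEL: Polarized Varieties without Arithmetically Cohen-Macaulay Bundles and Section Rings without Graded Maximal Cohen-Macaulay Modules in Characteristic Zero, arXiv:2609.15589, 2026.

\noindent [2] A.A. BEILINSON: On the Derived Category of Perverse Sheaves, in: K-Theory, Arithmetic and Geometry, Lecture Notes in Math. 1289, Springer, 1987, 27-41.

\noindent [3] I.N. BERNSTEIN: The Analytic Continuation of Generalized Functions with Respect to a Parameter, Funct. Anal. Appl., 6, 1972, 273-285.

\noindent [4] J.-E. BJ\"ORK: Rings of Differential Operators, North-Holland, 1979.

\noindent [5] J.-E. BJ\"ORK: Analytic D-Modules and Applications, Kluwer, 1993.

\noindent [6] H.-B. FOXBY, E.B. HALVORSEN: Grothendieck Groups for Categories of Complexes, J. K-Theory, 3, 2009, 165-203.

\noindent [7] O. GABBER: The Integrability of the Characteristic Variety, Amer. J. Math., 103, 1981, 445-468.

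\noindent [8] M. KASHIWARA: Algebraic Study of Systems of Partial Differential Equations, M\'em. Soc. Math. France, 63, 1995.

\noindent [9] J.C. McCONNELL, J.C. ROBSON: Noncommutative Noetherian Rings, Wiley, 1987.

\noindent [10] J.-F. POMMARET: Relative Parametrization of Linear Multidimensional Systems, arXiv preprint, December 2012.

\noindent [11] J.-F. POMMARET: Pure Differential Modules and a Result of Macaulay on Unmixed Polynomial Ideals, arXiv:1507.07233, 2015.

\noindent [12] S. RASKIN: A Generalization of the b-Function Lemma, arXiv:1611.04940, 2016.

\noindent [13] P.C. ROBERTS, V. SRINIVAS: Modules of Finite Length and Finite Projective Dimension, Invent. Math., 151, 2003, 1-27.

\noindent [14] K. WEGSCHAIDER: Computer Generated Proofs of Binomial Multi-Sum Identities, Diploma Thesis, RISC, Linz, 1997.

\noindent [15] D. ZEILBERGER: A Holonomic Systems Approach to Special Functions Identities, J. Comput. Appl. Math., 32, 1990, 321-368.

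\end{document}
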